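# The Price of a Fixed Prior in PAC-Bayesian Transportation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the PAC-Bayesian transportation bound, the posterior flow may adapt to the data, while the prior is chosen beforehand. We ask how far an optimal flow can compensate for a prior that does not know the input distribution. For linear predictors in dimension $d$, a prior tuned to the distribution recovers the Gaussian complexity. We show that the best fixed prior increases the worst-case cost by a factor of at most $O(d^{1/4})$, and that this factor is attained, with no logarithmic gap. The lower bound holds for priors over arbitrary functions. It gives large-margin linear problems that are learnable from $O(1)$ examples, yet force a KL divergence of order $\sqrt d$ on every accurate posterior. As an example, we determine the optimal cost of a single neuron.

## 1 INTRODUCTION

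A generalization bound controls the deviation $\Delta_S(f)=r(f)-\hat r_S(f)$ between the risk of a predictor and its empirical risk on a sample $S$. PAC-Bayesian bounds (McAllester, 1999) do so through the Kullback–Leibler (KL) divergence from a posterior to a prior. The transportation bound of Miyaguchi (2019) moves the posterior along a flow and integrates its velocity against the square root of this divergence. It has two attractive features.

- **(A1)** It reaches deterministic predictors, since the integral can converge when the divergence blows up.
- **(A2)** It holds for all flows at once, so the flow can be fitted to the metric that the data induce.

Miyaguchi leaves the study of the optimal flow open. Any such study meets two issues.

- **(I1)** In generic chaining, the majorizing measure is chosen after the metric. Here the prior comes first, and only the flow comes after. The cost of this reversal is not explained by chaining theory.
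- **(I2)** Known limitations of fixed priors do not determine that cost. They leave a polynomial gap below the factor $\sqrt d$ obtained by counting parameters.

We determine the cost for linear predictors under arbitrary constraints on weights and inputs. Suppose that predictions lie in $[-1,1]$ and that the worst-case Gaussian complexity is $\Gamma/\sqrt n$.

- **(C1)** One prior achieves chaining cost $O(d^{1/4}\sqrt{\Gamma/n})$ for every distribution. This is the geometric mean of $\Gamma/\sqrt n$ and the parametric rate $\sqrt{d/n}$.
- **(C2)** This rate is optimal for every $d$ and every $1\le\Gamma\le\sqrt d$, even if nonlinear predictors are allowed in the prior and the flow. This lower bound is the main contribution.
- **(C3)** For a single neuron, the optimal chaining cost is $\Theta(\ln d/\sqrt n)$. The Wasserstein term of the transportation bound raises it to $\Theta(d^{1/4}/\sqrt n)$.

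Section 2 formulates the problem. Section 3 states the results, compares them with earlier work and sketches the proof. Section 4 treats the single neuron, and Section 5 concludes. Complete proofs are in the appendices.

## 2 PROBLEM SETTING

We first recall the transportation bound and then define the quantities to be compared.

### 2.1 The Transportation Bound in a Nutshell

A flow is a random path $(f_t)$ of predictors. Write $Q_t$ for the law of $f_t$ and $\mu_t(f)=\mathbb E[\dot f_t\mid f_t=f]$ for its mean velocity. For a prior $U$, Miyaguchi (2019, Theorem 1) bounds the rate of change of the deviation, with probability $1-\delta$, by

$$
2V_t^S\sqrt{\frac{\mathrm{KL}(Q_t,U)+\ln(1/\delta)+O(\ln\ln n)}{n}}+\frac{2L_\Delta W_t}{\sqrt n}. \tag{1}
$$

Here $W_t$ is the Wasserstein velocity and $L_\Delta$ is a Lipschitz constant of $\Delta(f,z)=r(f)-\ell(f,z)$. With $P_S$ the empirical distribution,

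$$
(V_t^S)^2=Q_t\,\tfrac{P+P_S}{2}\langle\mu_t,\nabla\Delta\rangle^2 .
$$

The integral of the first term of (1) is the *chaining cost*.

**Our Focus.** We optimize the chaining cost over both the flow and the prior. Lower bounds on it apply to the whole of (1). Section 4 returns to the second term.

### 2.2 Mathematical Formulation

**Conventions.** The letters $c,C$ denote positive absolute constants that may change between lines, and $\asymp$ means equality up to such constants. The Euclidean norm is $|\cdot|$.

**Basic Notation and Assumptions.** The input set $\mathcal X$ and the class $T$ are compact subsets of $\mathbb R^d$, and $f\in T$ predicts $f(x)=\langle f,x\rangle$. For a distribution $P$ on $\mathcal X$, put $|h|_P=(Ph^2)^{1/2}$ and $\Lambda_P=P[xx^\top]$. Define

$$
\sigma_P=\sup_{f\in T}|f|_P,\qquad \Gamma_P=\mathbb E\sup_{f\in T}|\langle f,G\rangle|,\quad G\sim N(0,\Lambda_P).
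$$

Let $\sigma=\sup_P\sigma_P$ and $\Gamma=\sup_P\Gamma_P$, and assume $\sigma>0$. Then $\sigma$ is the largest absolute prediction, and $\sqrt{2/\pi}\,\sigma\le\Gamma\le\sqrt d\,\sigma$. The Rademacher complexity of $T$ on any $n$ inputs is at most $C\Gamma/\sqrt n$.

Priors and flows live in $\mathcal F=\mathbb R^d$. In the lower bound $\mathcal X$ is finite, and we also allow the space $\mathcal F=\mathbb R^{\mathcal X}$ of all functions.

**Definition (Flow cost).** A flow is a random absolutely continuous path $(f_t)_{t\in[0,1]}$ in $\mathcal F$ with $\mathbb E|f_0|^2<\infty$ and $\int_0^1(\mathbb E|\dot f_t|^2)^{1/2}dt<\infty$. Its cost is

$$
\int_0^1V_t\sqrt{1+\mathrm{KL}(Q_t,U)}\,dt,\qquad V_t^2=\mathbb E|\mu_t(f_t)|_P^2 .
$$

We write $\mathcal C_P(U,f)$ for the infimum of the cost over flows from $\delta_0$ to $\delta_f$.

This is $\sqrt n$ times the chaining cost at fixed confidence, without the $\ln\ln n$ term. To justify using $V_t$, consider linear predictors with a loss that is differentiable and $L$-Lipschitz in the prediction. Then $V_t^S\le 2LV_t$, where $V_t$ is computed under the input distribution $(3P+P_S)/4$. Conversely, the loss $-yf(x)$ with an independent uniform sign $y$ has $V_t^S\ge V_t/\sqrt2$ for every sample.

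**Problem Statement.** We compare

$$
\mathsf{Tuned}=\sup_P\inf_U\sup_{f\in T}\mathcal C_P(U,f),\qquad
\mathsf{Fixed}=\inf_U\sup_P\sup_{f\in T}\mathcal C_P(U,f).
$$

In both, the prior may depend on $T$ and $\mathcal X$, and the flow may depend on everything. How large can $\mathsf{Fixed}/\mathsf{Tuned}$ be?

## 3 MAIN RESULT

Section 3.1 evaluates the tuned cost, Section 3.2 treats fixed priors, and Section 3.3 discusses related results and the proof.

### 3.1 Flow Cost and the Prior Mass of Balls

Let $\phi(\varepsilon)=-\ln U\{h:|h-f|_P\le\varepsilon\}$.

**Lemma 1 (Flows and balls).**

(a) A flow from $Q_0$ to $\delta_f$ costs at least
$$\frac14\int_0^{2r_0}\sqrt{1+\phi(\varepsilon)}\,d\varepsilon,\qquad r_0^2=\mathbb E_{h\sim Q_0}|h-f|_P^2 .$$

(b) For every prior $U$ on $\mathbb R^d$ there is a prior $\widetilde U$ with the following property. For all $P$ and $f$, and every inner-product norm $\|\cdot\|\ge|\cdot|_P$,
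$$\mathcal C_P(\widetilde U,f)\le C\int_0^{\|f\|}\sqrt{1-\ln U\{h:\|h-f\|\le\varepsilon\}}\,d\varepsilon .$$

This lemma turns the majorizing measure theorem (Talagrand, 1987) into a statement about flows.

**Proposition 2 (Tuned priors).** For every $P$, we have $\inf_U\sup_{f\in T}\mathcal C_P(U,f)\asymp\Gamma_P$. Hence $\mathsf{Tuned}\asymp\Gamma$.

Both statements are proved in Appendix A.

### 3.2 The Fourth-Root Law

**Theorem 3 (Upper bound).** For every $T$ and $\mathcal X$, there are a prior $U$ and a centered Gaussian vector $Z$ such that $\mathbb E|Z|_P^2\le1$ for all $P$, and

$$
\mathrm{KL}\big(\mathrm{law}(f+\varepsilon Z),U\big)\le \frac{C\sqrt d\,\Gamma}{\varepsilon} \tag{2}
$$

for all $f\in\mathrm{conv}(\pm T)$ and $0<\varepsilon\le\Gamma$. Consequently,

$$
\mathsf{Fixed}\le C\,d^{1/4}\sqrt{\Gamma\sigma}.
$$

For a distribution $P$ of labeled pairs $(x,y)\in\mathcal X\times\{\pm1\}$, put $\mathrm{err}_P(h)=P(yh(x)\le0)$. Flow costs refer to its input marginal.

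**Theorem 4 (Lower bound).** There are absolute constants $c,\gamma>0$ with the following property. For every $d\ge1$ and $1\le\tau\le\sqrt d$, there are finite sets $T,\mathcal X\subset\mathbb R^d$ with $\sigma\le1$ and $\Gamma\le\tau$ such that every prior $U$ on $\mathbb R^{\mathcal X}$ admits $f\in T$ and $P$ with

$$
P\big(yf(x)\ge\gamma\big)=1,\qquad U\{h:\mathrm{err}_P(h)\le1/8\}\le e^{-c\tau\sqrt d}. \tag{3}
$$

In particular, $\mathsf{Fixed}\ge c\,d^{1/4}\sqrt\tau$ for either choice of $\mathcal F$.

The proofs are in Appendices B and C. Together with Proposition 2, they answer the question.

**Corollary 5 (Price of a fixed prior).** For every $d$,

$$
\sup_{T,\mathcal X\subset\mathbb R^d}\frac{\mathsf{Fixed}}{\mathsf{Tuned}}\asymp d^{1/4}.
$$

**Remark (Ordinary PAC-Bayesian bounds).** Data processing gives, for every event $A$,

$$
\mathrm{KL}(Q,U)\ge Q(A)\ln\frac1{U(A)}-\ln2 . \tag{4}
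$$

By (3) and Markov's inequality, every posterior with expected error at most $1/16$ therefore has $\mathrm{KL}\ge c\tau\sqrt d-\ln2$. A certificate that pays $\mathrm{KL}/n$ needs order $\tau\sqrt d$ examples, whereas the Rademacher margin bound needs $O(\tau^2)$.

Nothing worse can happen. If $f\in T$ has margin $\gamma$, the posterior $f+\gamma Z/4$ has error at most $1/16$, and (2) bounds its divergence by $C\sqrt d\,\Gamma/\gamma$. Thus a fixed prior turns the complexity $n_0=(\Gamma/\gamma)^2$ into $\sqrt{dn_0}$ in the worst case.

**Remark (Other starting points).** One may start the flow at a learned posterior $Q_0$ and pay $\sqrt{1+\mathrm{KL}(Q_0,U)}$ for its deviation. This does not avoid Theorem 4, whose proof gives $\phi(\gamma/3)\ge c\tau\sqrt d$. If $r_0\ge\gamma/6$, Lemma 1(a) bounds the flow cost below by $cd^{1/4}\sqrt\tau$. Otherwise, (4) gives the same bound on the initial payment.

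**Remark (Adapting to each distribution).** Corollary 5 compares worst cases over $P$. One can also ask a single prior to compete with $\Gamma_P$ separately for each $P$. This too costs less than $\sqrt d$.

**Theorem 6 (One prior for all covariances).** Every compact $T\subset\mathbb R^d$ has a prior $U$ such that, for every compactly supported $P$ on $\mathbb R^d$,

$$
\sup_{f\in T}\mathcal C_P(U,f)\le C\,(d\,\Gamma_P\,\sigma_P^2)^{1/3}\le C\,d^{1/3}\,\Gamma_P .
$$

By Theorem 4, the exponent $1/3$ cannot be lowered below $1/4$. We do not determine the exact exponent for this stronger requirement.

### 3.3 Comparison with Existing Bounds

**PAC-Bayesian Chaining.** Audibert and Bousquet (2007) combined PAC-Bayesian analysis with generic chaining. Chu and Raginsky (2023) chain in the space of measures, and Li and Xu (2026) use the prior mass of balls as a pointwise complexity. Lemma 1 and Proposition 2 adapt this circle of ideas to flows. Optimality in the sense of generic chaining concerns one metric at a time, whereas Corollary 5 concerns one measure that must serve many metrics.

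**Limitations of Priors.** Livni and Moran (2020) show that PAC-Bayesian bounds cannot explain the learnability of thresholds. Fixed priors also characterize pure private learning (Beimel et al., 2013), and Feldman and Xiao (2014) relate them to one-way communication. Thresholds, lines over finite fields and the random matrices of Sherstov (2010) all give separations. When these classes are written as bounded linear predictors with constant margin, the required divergence is at most logarithmic in $d$.

The strongest separation we can read directly from earlier work comes from quantum communication. The Boolean hidden matching bound of Gavinsky et al. (2007) concerns $m\times m$ matrices of unit trace norm, tested on inputs of unit operator norm. With $d=m^2$, it gives $\Gamma=O(\sqrt{\ln d})$ and divergence $\Omega(d^{1/4})$. Theorem 4 gives $\Gamma=O(1)$ and divergence $\Omega(d^{1/2})$, which is optimal by (2).

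**Gap Hamming and Peeling (Proof Sketch).** The upper bound combines two known ideas. An optimal design (Kiefer and Wolfowitz, 1960) supplies Gaussian noise that is small under every $P$. The redundancy of a Gaussian location family is then bounded by its Gaussian width; see Mourtada (2023) for sharp forms of this fact.

For the lower bound, we start from the gap Hamming problem with correlation $d^{-1/4}$, whose one-way complexity has order $\sqrt d$ (Woodruff, 2004). We keep only $e^{O(\sqrt d)}$ random rows and columns. Hypercontractivity, also the tool of Gavinsky et al., shows that the problem stays hard.

The main step is to show that this subsampling makes $\Gamma$ bounded. We reduce to a submatrix of polynomial size and remove its rows and columns one at a time, always choosing one that is typical relative to those remaining. This writes the submatrix as two triangular truncations of bounded Gram matrices, plus a small remainder. Doob's inequality controls the truncations without a logarithmic loss.

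## 4 DE-RANDOMIZING A SINGLE NEURON

Let $T=\mathcal X$ be the Euclidean unit ball and let $\mathcal F=\mathbb R^d$. Then $\mathsf{Tuned}\asymp\Gamma\asymp1$. To account for both terms of (1), define $\mathcal D_P(U,f)$ as the infimum of

$$
\int_0^1\Big(V_t\sqrt{1+\mathrm{KL}(Q_t,U)}+W_t\Big)dt,\qquad W_t^2=\mathbb E|\mu_t(f_t)|^2,
$$

over flows from $\delta_0$ to $\delta_f$.

**Theorem 7 (Optimal costs of a neuron).** For $d\ge2$,

$$
\mathsf{Fixed}\asymp\ln d,\qquad \inf_U\sup_{P,\,f\in T}\mathcal D_P(U,f)\asymp d^{1/4}.
$$

The proof is in Appendix D. The Wasserstein term in (1) contains no explicit dimension, but here it changes the optimal rate polynomially. A small divergence requires substantial noise, and removing that noise requires a long path.

Miyaguchi's bound permits a local metric other than the Euclidean one, but this does not help. For the loss $-y\langle f,x\rangle$ with independent uniform signs, the Lipschitz condition on the unit ball forces $L_\Delta$ times the local norm to dominate the Euclidean norm.

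## 5 CONCLUDING REMARKS

An optimal flow compensates only partly for a prior chosen without knowledge of the distribution. For linear predictors, the remaining loss is exactly of order $d^{1/4}$ in the worst case. The obstruction is a shortage of prior mass on accurate predictors, so it also affects PAC-Bayesian bounds that use no transportation.

Two questions remain. One is the exact exponent in Theorem 6. The other is whether an explicit class can replace the random class in Theorem 4.

---

Besides symmetrization, contraction and standard maximal inequalities, the appendices use the following results. Here $g$ is a standard Gaussian vector and $w(A)=\mathbb E\sup_{a\in A}\langle g,a\rangle$.

- **(F1) Sudakov's inequality** (Ledoux and Talagrand, 1991). A compact Euclidean set $A$ has an $\varepsilon$-net of log-cardinality at most $Cw(A)^2/\varepsilon^2$.
- **(F2) Majorizing measures** (Talagrand, 1987). For such a set,
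$$w(A)\asymp\inf_\nu\sup_{a\in A}\int_0^{\mathrm{diam}A}\sqrt{-\ln\nu(B(a,\varepsilon))}\,d\varepsilon,$$
where $\nu$ ranges over probability measures on $A$. By nearest-point projection, allowing measures on the ambient space changes the infimum by at most a factor of two.
- **(F3) Hypercontractivity** (Bonami, 1970). On the uniform cube $\{\pm1\}^D$, the operator $\mathcal T_\rho h(t)=\mathbb E_x[h(x)\prod_l(1+\rho t_lx_l)]$ satisfies $\|\mathcal T_\rho h\|_{1+\rho^{-2}}\le\|h\|_2$ for $0<\rho\le1$.
- **(F4) Convex concentration** (Talagrand, 1988). If $t$ is uniform on $\{\pm1\}^D$ and a closed convex set $K$ has $\Pr(t\in K)\ge1/2$, then $\Pr(\mathrm{dist}(t,K)>r)\le2e^{-r^2/16}$.

## A FLOWS AND TUNED PRIORS

**Proof of Lemma 1(a).** The function $r(t)=(\mathbb E|f_t-f|_P^2)^{1/2}$ is absolutely continuous. Conditioning on $f_t$ gives

$$
(r^2)'=2\,\mathbb E\langle f_t-f,\mu_t(f_t)\rangle_P ,
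$$

so $|r'|\le V_t$ almost everywhere. By Markov's inequality, $Q_t$ gives mass at least $3/4$ to the ball of radius $2r(t)$ about $f$. Hence (4) yields

$$
1+\mathrm{KL}(Q_t,U)\ge\tfrac14\big(1+\phi(2r(t))\big).
$$

Since $r$ travels from $r_0$ to $0$, the cost is at least $\frac12\int_0^{r_0}\sqrt{1+\phi(2r)}\,dr$. ∎

**Proof of Lemma 1(b).** Let $\widetilde U$ be the law of $(1-\Theta)X+\Theta Y$, where $X,Y\sim(U+\delta_0)/2$ and $\Theta\sim\mathrm{Unif}[0,1]$ are independent. Define $\phi$ using $\|\cdot\|$. We may assume that $f\ne0$ and that the integral is finite.

Put $r_j=2^{-j}\|f\|$ and $X_0=0$. For $j\ge1$, draw $X_j$ independently from $U$ conditioned on $\|X_j-f\|\le r_j$. Join $X_j$ to $X_{j+1}$ by the path

$$
(1-\Theta_u)X_j+\Theta_uX_{j+1},\qquad \Theta_u=u+\min(u,1-u)\,\xi,\quad 0\le u\le1,
$$

where $\xi$ is an independent uniform variable on $[-1,1]$.

The speed is at most $3r_j$. The variable $\Theta_u$ is uniform on a subinterval of $[0,1]$ of length $2\min(u,1-u)$. By data processing, the divergence from $\widetilde U$ is at most

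$$
2\phi(r_{j+1})+2\ln2-\ln\big(2\min(u,1-u)\big).
$$

Concatenate these paths on time intervals of lengths $2^{-j-1}$. The total cost is at most $C\sum_jr_j\sqrt{1+\phi(r_{j+1})}$, and monotonicity of $\phi$ bounds this by a constant times the integral. ∎

**Proof of Proposition 2.** The set $\Lambda_P^{1/2}(T\cup\{0\})$ has width between $\Gamma_P/2$ and $\Gamma_P$. For the upper bound, apply (F2) and Lemma 1(b) in the norm of $\Lambda_P+\eta I$, and let $\eta\downarrow0$.

For the lower bound, let $m=\sup_{f\in T}\mathcal C_P(U,f)$. Lemma 1(a) gives $\sigma_P\le2m$ and $\int_0^{|f|_P}\sqrt{1+\phi}\le4m$. The measure $(U+\delta_0)/2$ gives mass at least $1/2$ to every ball about $f$ of radius at least $|f|_P$. Its integral in (F2) is therefore at most $4m+2\sigma_P\le8m$. Thus $\Gamma_P\le Cm$. ∎

## B PROOFS OF THE UPPER BOUNDS

### B.1 Proof of Theorem 3

We may assume that $\mathcal X$ spans $\mathbb R^d$. Indeed, adding sufficiently small multiples of the basis vectors at most doubles $\Gamma$ and leaves $\sigma$ unchanged.

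Let $\Lambda_*$ maximize $\det\Lambda_P$. Differentiating along the segment from $\Lambda_*$ to $\Lambda_P$ gives $\mathrm{tr}(\Lambda_*^{-1}\Lambda_P)\le d$. Choose coordinates in which $\Lambda_*=I$ and put $Z=g/\sqrt d$. Then $\mathbb E|Z|_P^2\le1$ for all $P$.

The set $K=\mathrm{conv}(\pm T)$ has width at most $\Gamma$. By (F1), it has a $(\Gamma/\sqrt j)$-net $\mathcal N_j$ with $\ln|\mathcal N_j|\le Cj$. Put $s_j=\Gamma/j$ and

$$
U=\sum_{j\ge1}\frac{2^{-j}}{|\mathcal N_j|}\sum_{u\in\mathcal N_j}N(u,s_j^2I).
$$

For $s\le s'$, the Gaussian KL formula and the inequality $e^{-v}-1+v\le v^2/2$ for $v\ge0$ give

$$
\mathrm{KL}\big(N(f,s^2I),N(u,s'^2I)\big)\le\frac{|f-u|^2}{2s'^2}+d\ln^2\frac{s'}{s}. \tag{5}
$$

Given $\varepsilon\le\Gamma$, take $s=\varepsilon/\sqrt d$ and $j=\lfloor\Gamma/s\rfloor\ge\sqrt d/2$. Then $1\le s_j/s\le1+1/j$. Keeping only the component of $U$ centered at the point of $\mathcal N_j$ nearest to $f$, we obtain

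$$
\mathrm{KL}(N(f,s^2I),U)\le j\ln2+Cj+j/2+d/j^2\le Cj .
$$

This proves (2).

Let $\varepsilon_0=\sigma/2\le\Gamma$, and follow the three segments $0\to\varepsilon_0Z\to f+\varepsilon_0Z\to f$. By Jensen's inequality, $V_t^2\le\mathbb E|\dot f_t|_P^2$. For every $P$, the cost is thus at most

$$
2\int_0^{\varepsilon_0}\sqrt{\frac{C\sqrt d\,\Gamma}{\varepsilon}}\,d\varepsilon+\sigma\sqrt{\frac{C\sqrt d\,\Gamma}{\varepsilon_0}}\le Cd^{1/4}\sqrt{\Gamma\sigma}.\qquad∎
$$

### B.2 Proof of Theorem 6

Assume $T\ne\{0\}$. Let $K=\mathrm{conv}(\pm T)$, take volumes in its linear span, and put

$$
U=\sum_{R=1}^\infty\frac6{\pi^2R^2}\,\mathrm{Unif}\big((R+1)K\big).
$$

First suppose that $\Lambda_P$ is nonsingular. Let $E$ be the centered $|\cdot|_P$-ball of radius $\varepsilon\le\sigma_P$, and let $N(\cdot)$ be the covering number of $K$ in this norm.

Both $RK$ and $E$ are symmetric and convex. By the Brunn–Minkowski inequality, no translate of $E$ meets $RK$ in more volume than $E$ does. Hence $\mathrm{vol}(RK\cap E)\ge\mathrm{vol}(RK)/N(\varepsilon/R)$. Since $f+(RK\cap E)\subset(R+1)K$,

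$$
\phi(\varepsilon)\le1+2\ln R+d/R+\ln N(\varepsilon/R).
$$

If $\varepsilon\ge\Gamma_P/\sqrt d$, take $R=\lceil(d\varepsilon^2/\Gamma_P^2)^{1/3}\rceil$ and use (F1). Otherwise take $R=1$. In that case, (F1) at radius $\Gamma_P/\sqrt d$ followed by a volume bound gives

$$
\ln N(\varepsilon)\le Cd+d\ln\frac{3\Gamma_P}{\varepsilon\sqrt d}.
$$

Both cases yield $1+\phi(\varepsilon)\le C(d\Gamma_P/\varepsilon)^{2/3}$. Lemma 1(b) proves the claim for the prior $\widetilde U$, which does not depend on $P$. For singular $\Lambda_P$, use $\Lambda_P+\eta I$ and let $\eta\downarrow0$. ∎

## C COMPLETE PROOF OF THEOREM 4

We construct one block, prove that it is hard for priors and has bounded Gaussian complexity, and then take a direct sum.

Let $k$ be a large integer, and put $D=k^2$, $N=\lceil e^{2k}\rceil$ and $M=\lceil e^{12k}\rceil$. Draw *rows* $t_1,\dots,t_N$ and *columns* $x_1,\dots,x_M$ independently and uniformly from $\{\pm1\}^D$. Set

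$$
f_i=k^{-3/2}t_i,\qquad T_k=\{f_1,\dots,f_N\},\qquad\mathcal X_k=\{\pm x_1,\dots,\pm x_M\}.
$$

"With high probability" means with probability tending to one as $k\to\infty$. By Hoeffding's inequality, $\sigma\le6$ except with probability $2NMe^{-18k}\to0$.

### C.1 No Function Approximates Many Rows

**Lemma 8.** With high probability, there are labeled distributions $P_1,\dots,P_N$ on $\mathcal X_k\times\{\pm1\}$ such that $P_i(yf_i(x)\ge1/2)=1$ and, for every $h:\mathcal X_k\to\mathbb R$,

$$
\#\{i:\mathrm{err}_{P_i}(h)\le1/4\}\le Ne^{-k/100}.
$$

**Proof.** Put $\rho=k^{-1/2}$ and $R_i(x)=\prod_l(1+\rho t_{il}x_l)$. This is a probability density on the uniform cube, with $\mathbb E_xR_i^2\le e^k$ and $\mathbb E_xR_i^4\le e^{7k}$.

*Step 1: sampling the rows.* Let $\lambda=e^{1/50}$ and $\psi(u)=(u-\lambda)_+$. Since $\psi(u)\le|u|^{k+1}\lambda^{-k}$, (F3) gives $\mathbb E_t\psi(\mathcal T_\rho h(t))\le e^{-k/50}$ whenever $\|h\|_2\le1$. By symmetrization and contraction, with independent signs $\epsilon_i$,

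$$
\mathbb E\sup_{\|h\|_2\le1}\Big[\frac1N\sum_i\psi(\mathcal T_\rho h(t_i))-\mathbb E_t\psi(\mathcal T_\rho h(t))\Big]
\le2\,\mathbb E\Big\|\frac1N\sum_i\epsilon_iR_i\Big\|_2\le2e^{-k/2}.
$$

The supremum is nonnegative, so it is at most $e^{-k/50}$ with high probability.

For a set $I$ of rows, write $R_I=|I|^{-1}\sum_{i\in I}R_i$. Using $u\le\lambda+\psi(u)$, we obtain, simultaneously for all $I$ with $|I|\ge Ne^{-k/100}$,

$$
\|R_I\|_2=\sup_{\|h\|_2\le1}\frac1{|I|}\sum_{i\in I}\mathcal T_\rho h(t_i)\le\lambda+2e^{-k/100}\le1.03. \tag{6}
$$

*Step 2: sampling the columns.* Let $\nu=(2M)^{-1}\sum_j(\delta_{x_j}+\delta_{-x_j})$ and $\widetilde R_i=R_i\,\mathbf 1\{f_i\ge1/2\}$. Under the density $R_i$, the variable $f_i(x)$ has mean $1$ and variance at most $1/k$. Thus $\mathbb E_x\widetilde R_i\ge1-4/k$.

For a fixed function $F$, the average $\nu F$ has mean $\mathbb E_xF$ and variance at most $\mathbb E_xF^2/M$. Condition on the rows. Since $N^2e^{7k}/M\to0$, Chebyshev's inequality and a union bound give, with high probability,

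$$
\nu[R_iR_{i'}]\le\mathbb E_x[R_iR_{i'}]+0.03,\qquad\nu\widetilde R_i\ge0.95\qquad\text{for all }i,i'. \tag{7}
$$

*Step 3: the distributions.* To sample from $P_i$, draw $x'$ from the measure proportional to $\widetilde R_i\,\nu$, draw an independent uniform sign $y$, and put $x=yx'$. Then $yf_i(x)\ge1/2$.

Replacing $h$ by its sign, with ties broken arbitrarily, does not increase any error. So assume that $h$ takes values in $\{\pm1\}$, and let $h_o(x)=(h(x)-h(-x))/2$. We have $|h_o|\le1$ and $\nu h_o=0$. If $\mathrm{err}_{P_i}(h)\le1/4$, then

$$
\nu[\widetilde R_ih_o]=\nu\widetilde R_i\cdot P_i[yh(x)]\ge0.475 .
$$

Suppose that this holds on a set $I$ with $|I|\ge Ne^{-k/100}$, and let $F=|I|^{-1}\sum_{i\in I}\widetilde R_i$. By (6) and (7), $\nu F^2\le\nu R_I^2\le1.1$ and $\nu F\ge0.95$. Therefore

$$
0.475\le\nu[(F-1)h_o]\le\sqrt{\nu F^2-2\nu F+1}\le\sqrt{0.2}<0.45,
$$

a contradiction. ∎

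### C.2 Bounded Gaussian Complexity

**Lemma 9.** With high probability, $(T_k,\mathcal X_k)$ satisfies $\Gamma\le C$.

**Proof.** *Step 1: reduction to short lists.* The value $\Gamma_P$ depends only on $\Lambda_P$ and increases with it in the positive semidefinite order. By Carathéodory's theorem, $\Lambda_P=\sum_jp_jx_jx_j^\top$ for a probability vector $p$ with at most $k^4$ nonzero entries.

List each index $j$ exactly $\lceil k^4p_j\rceil$ times, and pad the list to length $m=2k^4$. The uniform distribution $P'$ on this list satisfies $\Lambda_P\preceq2\Lambda_{P'}$. It therefore suffices to treat uniform distributions on lists of length $m$.

*Step 2: few vectors are atypical.* Put $r=20\sqrt k$, and call a vector *near* a set if its Euclidean distance to the set is at most $r$. For a list distribution $P$, and for a family $A$ of at most $m$ sign vectors, define

$$
E_P=\{v:|v|_P^2\le2k^2\},\qquad
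K_A=\{v:|\langle v,a\rangle|\le k\sqrt{2\ln(4m)}\ \text{ for all }a\in A\}.
$$

These closed convex sets have mass at least $1/2$ on the uniform cube, by Markov's and Hoeffding's inequalities respectively. By (F4), an independent sign vector fails to be near a given one of them with probability at most $q=2e^{-25k}$.

Since $NMq\to0$, the following hold with high probability.

1. For every list distribution $P$, fewer than $m$ rows fail to be near $E_P$.
2. For every family $A$ of $s$ columns, $1\le s\le m$, fewer than $s$ rows fail to be near $K_A$.
3. Statement 2 holds with rows and columns exchanged.

Indeed, rows and columns are independent, so union bounds give failure probability at most $(NMq)^m$ for the first statement and $\sum_{s\ge1}(NMq)^s$ for each of the others.

Fix such an outcome and a list distribution $P$, with support indices $J$ and weights $p_j$. Write $G=\sum_{j\in J}g_j\sqrt{p_j}\,x_j$, with independent standard Gaussians $g_j$. Then $\mathbb E|G|^2=k^2$.

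*Step 3: rows near $E_P$.* Each such row is $u_i+e_i$, with $|u_i|\le r$ and $|e_i|_P\le\sqrt2\,k$. The expected maximum of $|\langle f_i,G\rangle|$ over these rows is at most

$$
k^{-3/2}\big(rk+\sqrt2\,k\sqrt{2\ln(2N)}\big)\le C .
$$

*Step 4: peeling the other rows.* Let $I$ index the remaining rows, so that $|I|,|J|\le m$. Consider nonempty subsets $I'\subset I$ and $J'\subset J$. If $|I'|\ge|J'|$, statement 2 provides a row of $I'$ near $K_{J'}$. Otherwise, statement 3 provides a column of $J'$ near $K_{I'}$.

Starting from $(I,J)$, repeatedly remove such a row or column until one side is empty. Then remove the rest in any order. Let $\prec$ be the order of removal.

For a row removed in the first phase, let $u_i$ be its displacement from the nearest point of the corresponding set $K_{J'}$. Define $v_j$ in the same way for columns, and set the remaining $u_i,v_j$ to zero. All these vectors have norm at most $r$.

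In every pair $(i,j)\in I\times J$, the earlier element is removed during the first phase, while the other is still present. Hence

$$
\langle t_i,x_j\rangle=\mathbf 1\{i\prec j\}\langle u_i,x_j\rangle+\mathbf 1\{j\prec i\}\langle t_i,v_j\rangle+e_{ij},\qquad|e_{ij}|\le k\sqrt{2\ln(4m)}.
$$

It follows that

$$
|\langle t_i,G\rangle|\le r\Big|\sum_{j\succ i}g_j\sqrt{p_j}\,x_j\Big|+k\Big|\sum_{j\prec i}g_j\sqrt{p_j}\,v_j\Big|+\Big|\sum_jg_j\sqrt{p_j}\,e_{ij}\Big| .
$$

The order and the vectors do not depend on the $g_j$. The first two sums are therefore partial sums of independent centered vectors, in reverse and forward order. By Doob's $L^2$ inequality, their expected maximal norms are at most $2k$ and $2r$. The third sum is Gaussian with variance at most $2k^2\ln(4m)$. Thus

$$
\mathbb E\max_{i\in I}|\langle f_i,G\rangle|\le k^{-3/2}\big(4rk+2k\ln(4m)\big)=80+\frac{2\ln(8k^4)}{\sqrt k}\le C.\qquad∎
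$$

### C.3 The Direct Sum

For every $k$ at least some absolute integer $k_0$, fix a block that has $\sigma\le6$ and satisfies Lemmas 8 and 9. Put $b=\lfloor\tau^2\rfloor$ and $k=\lfloor\sqrt{d/b}\rfloor$. Then $bk^2\le d$ and $bk\ge\tau\sqrt d/3$.

Suppose first that $k\ge k_0$. Place $b$ copies of $\mathcal X_k$ in orthogonal coordinate subspaces, let $\mathcal X$ be their union, and let $T=T_k^b$. Then $\sigma\le6$. A distribution giving masses $p_1,\dots,p_b$ to the blocks has

$$
\Gamma_P\le C\sum_a\sqrt{p_a}\le C\tau .
$$

Choose $i_1,\dots,i_b$ independently and uniformly. Let $f=(f_{i_1},\dots,f_{i_b})$, and let $P$ be the equal mixture of the $P_{i_a}$ on their respective blocks. The margin of $f$ is at least $1/2$.

If a fixed $h$ has $\mathrm{err}_P(h)\le1/8$, then its error is at most $1/4$ on at least half of the blocks. By Lemma 8, this has probability at most $2^be^{-bk/200}$, which is at most $e^{-bk/400}$ once $k_0$ is large. Averaging over $h\sim U$ shows that some choice of indices satisfies the prior bound in (3).

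If $k<k_0$, then $\sqrt d\le k_0\tau$. Take $\mathcal X$ to be the standard basis and $T=\{\pm1\}^d$, so that $\Gamma\le k_0\tau$. Let the input be uniform and labeled by a uniformly chosen $f\in T$. By Hoeffding's inequality, a fixed $h$ has error at most $1/8$ with probability at most $e^{-9d/32}$. Since $d\ge\tau\sqrt d$, the same averaging applies.

In either case, dividing $T$ by an absolute constant gives $\sigma\le1$, $\Gamma\le\tau$ and an absolute margin $\gamma$. This proves (3).

Finally, $|h-f|_P\le\gamma/3$ implies $\mathrm{err}_P(h)\le1/9$. Hence $\phi(\gamma/3)\ge c\tau\sqrt d$. This also holds for priors on $\mathbb R^d$, since they induce priors on $\mathbb R^{\mathcal X}$. As $|f|_P\ge\gamma$, Lemma 1(a) gives $\mathcal C_P(U,f)\ge\frac{\gamma}{12}(c\tau\sqrt d)^{1/2}$. ∎

## D PROOF OF THEOREM 7

### D.1 Upper Bounds

For the unit ball, $\Lambda_*=I/d$, so the vector $Z$ of Theorem 3 is standard Gaussian. Let $U$ be the equal mixture of the prior from that theorem and $d^{-1}\sum_{j=1}^dN(0,(j/d)^2I)$.

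For $|f|\le1$, we use (2) when $s\le d^{-1/2}$, and (5) with $u=0$ and $s'=\lceil sd\rceil/d$ otherwise. This gives

$$
1+\mathrm{KL}(N(f,s^2I),U)\le
\begin{cases}C\sqrt d/s,&0<s\le d^{-1/2},\\ C(s^{-2}+\ln d),&d^{-1/2}\le s\le1.\end{cases}
$$

Follow the segments $0\to s_0Z\to f+s_0Z\to f$, where $d^{-1/2}\le s_0\le1$. Integrating the bound above shows that the flow cost is at most $C(\ln d+1/s_0)$. Also $\int W_t\,dt\le1+2s_0\sqrt d$. Take $s_0=1$ for the first claim and $s_0=d^{-1/4}$ for the second.

### D.2 Lower Bounds

Let $\cos(v,f)=\langle v,f\rangle/|v|$ for a unit vector $f$, with value zero at $v=0$. If $f$ is uniform on the sphere, the even moments of $\sqrt d\cos(v,f)$ are at most those of a standard Gaussian. Thus $\mathbb E_f\exp(d\cos^2(v,f)/4)\le\sqrt2$.

Given $U$, we can therefore fix a unit vector $f$ with $\int\exp(d\cos^2(v,f)/4)\,U(dv)\le\sqrt2$. For a flow from $\delta_0$ to $\delta_f$, put

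$$
a(t)=\mathbb E\langle f_t,f\rangle,\qquad b(t)=(\mathbb E|f_t|^2)^{1/2}.
$$

The Donsker–Varadhan and Cauchy–Schwarz inequalities give, whenever $b(t)>0$,

$$
1+\mathrm{KL}(Q_t,U)\ge\frac d4\,\mathbb E\cos^2(f_t,f)\ge\frac{d\,a(t)^2}{4\,b(t)^2}. \tag{8}
$$

Let $P$ put mass $1/2$ on $f$ and spread the rest uniformly over the standard basis. Then $|v|_P^2=\frac12\langle v,f\rangle^2+\frac1{2d}|v|^2$. Differentiating as in Lemma 1(a), we obtain

$$
V_t\ge\frac{|a'|}{\sqrt2},\qquad V_t\ge\frac{|b'|}{\sqrt{2d}},\qquad W_t\ge|b'|. \tag{9}
$$

For the first claim, consider the interval after the last time at which $a=1/2$. On it, $a\ge1/2$. Let $B$ be the maximum of $b$ there. Since $a(1)=b(1)=1$, (8) and (9) show that the flow cost is at least

$$
c\max\{\sqrt d/B,\ \ln B\}\ge c\ln d .
$$

For the second claim, let $B$ be the maximum of $b$ on $[0,1]$. Since $a(0)=b(0)=0$, the integral defining $\mathcal D_P(U,f)$ is at least

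$$
B+\frac{\sqrt d}{2\sqrt2\,B}\int_0^1|aa'|\,dt\ge B+\frac{\sqrt d}{4\sqrt2\,B}\ge c\,d^{1/4}.\qquad∎
$$
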